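\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{Theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Hk}{\mathcal H}

\title{\bfseries On the limits of $\Sigma\Delta$ quantization\\ with chirp sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arian and Y\i lmaz measure a $k$-sparse signal with a $p\times p\lfloor\sqrt p\rfloor$ submatrix of the chirp sensing matrix, apply a fixed rotation, and quantize with a $\sd$ scheme of order $r$. They bound the error of a one-stage convex decoder by $O((k\log p/\sqrt p)^{r-1/2})$, and their experiments suggest the faster rate $p^{-(r-1/2)}$. We show that for $2\le k\le p^{1/4}$ the worst-case error has the exact order $(k/\sqrt p)^{r-1/2}$. As $p\to\infty$, the average error in their experiment has this same exponent of $p$.

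We also consider all decoders that, like theirs, know the quantizer only through a Euclidean bound on its state. In the same range of $k$, no such decoder does better if it is stable for compressible signals. For the full $p\times p^2$ chirp matrix, and for polynomial phases of any fixed degree $d\ge2$, we find a threshold in the order of the quantizer: for fixed $k$ and $r$, the optimal error of such decoders on $k$-sparse signals tends to zero if and only if $r\ge 2k$. This error has order $p^{-1/2}$ at $r=2k$ and is $O(p^{-r+1/2+k(2k-1)})$ beyond it. With these full matrices, the error of stable decoders does not decay for any $r$.

\medskip
Index Terms--compressed sensing, $\sd$ quantization, chirp sensing matrices, lower bounds, super-resolution
\end{abstract}

\section{Introduction}

In compressed sensing (CS), a signal with few significant entries is acquired through a small number of linear measurements. These measurements have to be quantized before they can be stored. The step size of the quantizer is usually fixed by the hardware, so one would like the reconstruction error to decrease quickly as measurements are added. This paper studies how fast it can decrease for a standard family of deterministic measurement matrices.

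We write $\Sigma_k^n$ for the set of vectors in $\R^n$ with at most $k$ non-zero entries, and $\sigma_k(x)$ for the $\ell_1$ distance from $x$ to $\Sigma_k^n$. Let $D$ be the $m\times m$ matrix with $1$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere. A $\sd$ quantizer of order $r$ and step size $\delta$ replaces a measurement vector $y$ by a vector $q$ with entries in a discrete alphabet, so that $y-q=D^ru$ for a \emph{state vector} $u$ with entries of size $O(\delta)$.

\subsection{$\sd$ quantization with random matrices}

When each measurement is rounded separately, the error decays at best like $1/m$ \cite{GVT}. G\"unt\"urk et al.\ \cite{GLPSY} showed that $\sd$ schemes overcome this limit for Gaussian matrices. Saab, Wang and Y\i lmaz \cite{SWY} then introduced a one-stage convex decoder. For sub-Gaussian matrices its error is
\[
O\Big(\delta\Big(\frac{k\log(n/k)}{m}\Big)^{r-1/2}+\frac{\sigma_k(x)}{\sqrt k}\Big).
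\]
Polynomial decay has also been proved for several structured random ensembles \cite{Wang,FKS,HS,FISW}.

\subsection{$\sd$ quantization with chirp sensing matrices}

Arian and Y\i lmaz \cite{AY} carried the one-stage method over to the deterministic $p\times p^2$ chirp sensing matrix of \cite{AHSC}, where $m=p$ is prime. They rotate the measurements by the matrix $U$ of left singular vectors of $D^r$. It then suffices that the first few rows of the measurement matrix have the restricted isometry property (RIP), a condition that they call (P1). The full chirp matrix fails (P1), so they pass to a submatrix $\bar\Phi$ with $p\lfloor\sqrt p\rfloor$ columns. For $k$-sparse signals with $k\le\sqrt p/\log p$ they obtain the error bound
\begin{equation}\label{AYbound}
O\big(\delta\,(k\log p/\sqrt p)^{r-1/2}\big)
\end{equation}
\cite[Corollary 4]{AY}. The exponent of $p$ is half of that for random matrices. However, their experiments with $p\le787$ show the full rate $p^{-(r-1/2)}$ \cite[Figure 4]{AY}. To our knowledge \eqref{AYbound} is still the best bound for this scheme, and no lower bound for the scheme has been published.

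This leaves two questions. Is half of the exponent really lost? And does noise shaping help at all if no columns are removed? Section \ref{sub} shows that the loss is real: for $2\le k\le p^{1/4}$, the logarithm in \eqref{AYbound} can be removed and nothing more can be gained. Section \ref{full} treats the full matrix, for fixed $k$ and for decoders that rely on a Euclidean bound on the state. There the optimal error decays exactly when $r\ge2k$. For large $r$ the exponent falls short of $r-1/2$ by an amount bounded in terms of $k$ alone, but no decoder that is stable for compressible signals shares any of this gain. Section \ref{more} discusses decoders that know more about the quantizer.

The closest related results come from super-resolution. For sums of pure tones on a fine grid, the noise amplification has exponent $2k-1$ and finite differences are extremal; see \cite{Donoho,DN,LL,BDGY}. Our lower bound for the full matrix uses that example. Our lower bounds for small $k$ use the familiar difficulty that $\ell_1$ minimization has with close spikes of opposite sign \cite{DP}. What is new is the treatment of different chirp rates. We exhibit a resonance between them in $\bar\Phi$ (Lemma \ref{resonance}), and we prove two estimates that limit their interaction without any separation of the frequencies (Lemmas \ref{decouple} and \ref{fewrows}).

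\section{Recovery from $\sd$-quantized chirp measurements}

Let $p$ be a prime, $s=\lfloor\sqrt p\rfloor$ and $e(v)=e^{2\pi\ii v}$. Vectors $f\in\C^p$ are viewed as functions of $t=0,\dots,p-1$, extended periodically.

\begin{defi}
For $d\ge2$, let $\Phi_d$ be the $p\times p^d$ matrix with columns $t\mapsto e(P(t)/p)$, where $P\in\mathbb F_p[t]$, $\deg P\le d$ and $P(0)=0$. The chirp sensing matrix is $\Phi_2$. Its submatrix $\bar\Phi$ has the columns $P(t)=at^2+jst$ with $0\le a<p$ and $1\le j\le s$, in lexicographic order of $(a,j)$.
\end{defi}

Fix a singular value decomposition $D^{-r}=V\operatorname{diag}(\tau_1,\dots,\tau_p)U^T$ with $\tau_1\ge\dots\ge\tau_p$. As in \cite{AY}, a real signal $x$ is measured as $y=U\Phi x$. We assume that there is no measurement noise. Real and imaginary parts are quantized separately, with the alphabet $\mathcal A=\delta(\Z+\frac12)+\ii\delta(\Z+\frac12)$. The \emph{greedy} scheme outputs the unique $q\in\mathcal A^p$ for which all entries of $u=D^{-r}(y-q)$ have real and imaginary parts in $[-\delta/2,\delta/2)$. In particular $\|u\|_2\le\delta\sqrt{p/2}$. The \emph{one-stage decoder} returns any
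\begin{equation}\label{onestage}
\hat x\in\arg\min_{z\in\R^n}\|z\|_1\quad\text{subject to}\quad\|D^{-r}(U\Phi z-q)\|_2\le R .
\end{equation}
We allow any radius with $\delta\sqrt{p/2}\le R\le\delta\sqrt p$, including the tight one.

This program uses nothing about the quantizer except the bound on $\|u\|_2$. We compare it with all decoders that have the same information.

\begin{defi}\label{adm}
A vector $q\in\mathcal A^p$ is \emph{admissible} for $x$ if $\|D^{-r}(U\Phi x-q)\|_2\le\delta\sqrt p$. The \emph{optimal error} is
\[
E_k(\Phi)=\inf_{\mathcal D}\ \sup\{\|x-\mathcal D(q)\|_2:\ x\in\Sigma_k^n,\ q\text{ admissible for }x\},
\]
where $\mathcal D$ ranges over all maps $\mathcal A^p\to\R^n$. For $A\ge1$, a decoder $\mathcal D$ is \emph{$(k,A)$-stable with accuracy $E$} if
$\|x-\mathcal D(q)\|_2\le E+A\sigma_k(x)/\sqrt k$
for all $x\in\R^n$ and all $q$ admissible for $x$.
\end{defi}

Unless we say otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$. We always assume that $p$ is large in terms of the parameters on which the constants depend.

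\subsection{Reduction to a weighted norm}

Set
\[
\|f\|_*^2=\sum_{t=0}^{p-1}\frac{|f(t)|^2}{(1+t)^{2r}},\qquad \delta_*=\delta p^{-r+1/2}.
\]
We have $D^{-r}U=V\operatorname{diag}(\tau_j)$, and $\tau_j\asymp(p/j)^r$ by \cite[Proposition 3.1]{GLPSY}. Hence
\begin{equation}\label{norm}
\|D^{-r}Uf\|_2\asymp p^r\|f\|_* .
\end{equation}
Splitting the sum at $t=L$ also shows that, for $L\ge1$,
\begin{equation}\label{flat}
|f(t)|\le\min(1,t/L)^r\ \text{ for }0\le t<p\quad\Longrightarrow\quad\|f\|_*\lesssim L^{-r+1/2}.
\end{equation}

\begin{lem}\label{modulus}
For every $p\times n$ matrix $\Phi$,
\[
E_k(\Phi)\asymp\delta_*\sup_{0\ne h\in\Sigma_{2k}^n}\frac{\|h\|_2}{\|\Phi h\|_*}.
\]
\end{lem}

\begin{proof}
Let the decoder return any $z\in\Sigma_k^n$ for which $q$ is admissible. Then $\|\Phi(x-z)\|_*\lesssim\delta_*$ by \eqref{norm}, which gives the upper bound. Conversely, suppose that $h\in\Sigma_{2k}^n$ and $\|D^{-r}U\Phi h\|_2\le\delta\sqrt p/4$. Write $h=x-x'$ with $x,x'\in\Sigma_k^n$. The greedy output for $x$ is admissible for both signals, since $1/\sqrt2+1/4<1$. Thus $E_k(\Phi)\ge\|h\|_2/2$, and we conclude by scaling and \eqref{norm}.
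\end{proof}

For lower bounds on \eqref{onestage} with the tight radius, we need to know that the true signal often lies well inside the feasible set.

\begin{lem}\label{slack}
There are $c_1,c_2>0$, depending only on $r$, with the following property. For every $\Phi$ and $x\in\R^n$ there is a set of $\theta\in[c_1,1]$, of measure at least $c_1$, such that if $q$ is the greedy output for the signal $\theta x$, then $\theta x-g$ is feasible in \eqref{onestage} for all $g\in\R^n$ with $\|\Phi g\|_*\le c_2\delta_*$.
\end{lem}

\begin{proof}
The matrix $D^{-r}$ has integer entries. With $b=D^{-r}(1,\dots,1)^T$, we therefore have
\begin{equation}\label{lattice}
\operatorname{Re}(D^{-r}q)_i,\ \operatorname{Im}(D^{-r}q)_i\in\delta(\Z+b_i/2).
\end{equation}
Among any $r+1$ consecutive entries of $b$ one is even. Otherwise their $r$th difference would be even, whereas it equals $1$. So at least $p/(2r+2)$ entries $b_i$ are even.

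For such an $i$ we have $|\operatorname{Re}u_i|=\operatorname{dist}(\theta\zeta_i,\delta\Z)$, where $\zeta=\operatorname{Re}D^{-r}U\Phi x$. Whatever the value of $\zeta_i$, this distance is at most $\delta/4$ for at least a third of all $\theta\in[0,1]$. Hence $X(\theta)=1-2\|u\|_2^2/(\delta^2p)$ takes values in $[0,1]$ and satisfies
\[
\int_0^1X(\theta)\,d\theta\ge\frac2p\cdot\frac p{2r+2}\cdot\frac13\cdot\frac3{16}=\frac1{16(r+1)}=:4c_1 .
\]
It follows that $X\ge2c_1$ on a set of measure at least $2c_1$. Remove $[0,c_1)$ from this set. On what remains, $\|u\|_2\le(1-c_1)\delta\sqrt{p/2}$, and \eqref{norm} gives the claim for small $c_2$.
\end{proof}

\subsection{A Hankel matrix in place of the first rows}

In our upper bounds we damp the later rows instead of discarding them. For $2\le T\le p$, put
\[
\rho=(1-1/T)^{1/2},\qquad S=\sum_{t=0}^{p-1}\rho^{2t}=T(1-\rho^{2p})\ge T/2,\qquad
\Hk f=\frac1S\big(\rho^{t+t'}f(t+t')\big)_{0\le t,t'<p}.
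\]
If $|f|\equiv1$, then $\Hk f$ has Frobenius norm $1$. Since $(1+t)^{2r+1}e^{-t/T}\lesssim T^{2r+1}$, every $f$ satisfies
\begin{equation}\label{hankel}
\|\Hk f\|_F^2\le S^{-2}\sum_{t=0}^{2p-2}(1+t)e^{-t/T}|f(t)|^2\lesssim T^{2r-1}\|f\|_*^2 .
\end{equation}
The matrix $\Omega_P=(e(P(t+t')/p))_{0\le t,t'<p}$ is circulant up to a permutation of its columns. Its singular values are the numbers $|\sum_te((P(t)+bt)/p)|$ with $b\in\mathbb F_p$. Weil's bound \cite{Weil} therefore gives
\begin{equation}\label{weil}
\|\Omega_P\|_{op}\le(d-1)\sqrt p\qquad\text{if }2\le\deg P\le d<p.
\end{equation}
We will also use the identity
\begin{equation}\label{circle}
|1-\rho^2z|^2=T^{-2}+\rho^2|1-z|^2\qquad(|z|=1).
\end{equation}

\section{One-stage recovery with the chirp submatrix}\label{sub}

\subsection{The worst-case error at a given sparsity level}

\begin{Theor}\label{sharp}
Let $\Phi=\bar\Phi$ and $\mathcal E=\delta(k/\sqrt p)^{r-1/2}$.
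\begin{enumerate}
\item[(a)] Let $1\le k\le\sqrt p/40$. If $x\in\R^n$ is feasible in \eqref{onestage}, as it is when $q$ is the greedy output, then $\|x-\hat x\|_2\lesssim\mathcal E+\sigma_k(x)/\sqrt k$.
\item[(b)] Let $2\le k\le p^{1/4}$. There is an $x\in\Sigma_k^n$ such that, with the greedy quantizer, every solution of \eqref{onestage} has $\|x-\hat x\|_2\gtrsim\mathcal E$.
\item[(c)] Let $1\le k\le p^{1/4}$. The accuracy of every $(k,A)$-stable decoder is at least $c(r,A)\,\mathcal E$.
\item[(d)] Let $(r+2)/4\le k\le p^{1/4}$. Then $E_k(\bar\Phi)\asymp\mathcal E$.
\end{enumerate}
\end{Theor}

\begin{rk}
For $r=1,2$, the orders tested in \cite{AY}, part (d) covers every $k\le p^{1/4}$. For larger $r$ some lower restriction on $k$ is needed. Indeed, Theorem \ref{threshold} implies $E_1(\bar\Phi)\lesssim\delta p^{-r+3/2}$, which is much smaller than $\mathcal E$ when $r\ge3$.
\end{rk}

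The proof needs three lemmas. The first is a known consequence of the RIP.

\begin{lem}[\cite{Foucart}; see {\cite[Proposition 7]{SWY}}]\label{rip}
If a complex matrix $B$ has restricted isometry constant $\delta_{2k}\le1/10$, then for all $x,z$,
\[
\|z-x\|_2\le C\|B(z-x)\|_2+Ck^{-1/2}\big(\|z\|_1-\|x\|_1+2\sigma_k(x)\big),
\]
where $C$ is an absolute constant.
\end{lem}

The second describes a resonance caused by the frequency spacing $s\approx\sqrt p$. The tones in $\bar\Phi$ can be combined into a train of pulses at the times $t\approx j\sqrt p$. For small $j$, the phase $t^2/p$ at these times is close to the integer $j^2$. Thus the first pulses can hardly be told apart from their chirped copies.

\begin{lem}\label{resonance}
If $(r+1)^2\le k\le p^{1/4}$, there is a non-zero $h\in\Sigma_k^n$ with
$\|\bar\Phi h\|_*\lesssim(k\sqrt p)^{-r+1/2}\|h\|_2$.
\end{lem}

\begin{proof}
Let $\gamma=s/p$ and $J=\lfloor k/(r+1)^2\rfloor\asymp k$. Define
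\[
f(t)=e(\gamma t)\,\psi(\gamma t)\,\big(1-e(t^2/p)\big)^r,\qquad
\psi(v)=\Big(\frac1J\sum_{l=0}^{J-1}e(lv)\Big)^{r+1}.
\]
Expanding the product gives $f=\bar\Phi h$, where $h$ is real and is supported on the columns with $0\le a\le r$ and $1\le j\le(r+1)J$. So $h$ is $k$-sparse. Moreover $\|h\|_1=2^r$, and hence $\|h\|_2\ge k^{-1/2}$.

Note that $f(0)=0$. For $t\ge1$ write $v=\gamma t=j+\xi$ with $j\in\Z$ and $-\frac12\le\xi<\frac12$. Then $0\le j\le2v$ and $|\psi(v)|\lesssim(1+J|\xi|)^{-r-1}$. Put $\kappa=(p-s^2)/s^2\le2/s$. Since $J\le p^{1/4}/4$, we have $\kappa J^2\le1$. Now $t^2/p=(1+\kappa)v^2$, so for $v\le J$,
\[
|t^2/p-j^2|\le|\xi|(v+j)+\kappa v^2\le3\,\frac vJ\,(1+J|\xi|).
\]
Consequently $|1-e(t^2/p)|\lesssim\min(1,v/J)(1+J|\xi|)$, and this bound is trivial for $v>J$. It follows that
\[
\frac{|f(t)|^2}{(1+t)^{2r}}\lesssim\frac{\gamma^{2r}}{\max(v,J)^{2r}\,(1+J|\xi|)^2}.
\]
For fixed $j$ the values of $\xi$ are $\gamma$-spaced. As $J\gamma\le1$, the sum of $(1+J|\xi|)^{-2}$ over these values is at most $2+2/(J\gamma)\le4/(J\gamma)$. Therefore
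\[
\|f\|_*^2\lesssim\frac{\gamma^{2r-1}}J\sum_{j\ge0}\max(j/2,J)^{-2r}\lesssim\gamma^{2r-1}J^{-2r}\asymp\frac1k\,(k\sqrt p)^{-2r+1}.\qedhere
\]
\end{proof}

The third lemma handles small $k$. We state it for a general matrix because we will apply it to $\Phi_d$ as well.

\begin{lem}\label{dipole}
Let $n_0\ge2$ and $A\ge1$. There are $N_0$ and $c>0$, depending only on $r,n_0,A$, such that the following holds. Suppose that $L\ge1$ and that the $j$th column of $\Phi$ is $e(jt/L)$ for $1\le j\le N_0$. Set $\lambda=c\,\delta(L/p)^{r-1/2}$.
\begin{enumerate}
\item[(a)] For any $k\ge1$, the accuracy of every $(k,A)$-stable decoder is at least $\lambda/5$.
\item[(b)] Let $x$ be supported in $\{1,\dots,n_0\}$, with one entry at least $\lambda/c_1$ and another at most $-\lambda/c_1$. For every $\theta$ in the set given by Lemma \ref{slack}, the error of \eqref{onestage} on the greedily quantized signal $\theta x$ is at least $\lambda/\sqrt{n_0}$.
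\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathbf e_j$ denote the coordinate vectors, and let $\ell_1,\dots,\ell_r$ be the Lagrange basis polynomials for the nodes $1,\dots,r$. For distinct $j_1,j_2\le n_0$ and an integer $M>n_0$, put
\[
w=\sum_{i=1}^r\big(\ell_i(j_1/M)-\ell_i(j_2/M)\big)\mathbf e_{iM},\qquad h=\mathbf e_{j_1}-\mathbf e_{j_2}-w .
\]
Since $\|w\|_1\lesssim n_0/M$, we can fix $M$ so that $\|w\|_1\le1/A$. Let $N_0=rM$.

By Lagrange interpolation, $\sum_jh_jj^l=0$ for $0\le l<r$. So $\sum_jh_je(jv)$ vanishes to order $r$ at $v=0$, and \eqref{flat} gives $\|\Phi h\|_*\le C(r,n_0,A)L^{-r+1/2}$. If $c$ is small, then
\[
\|D^{-r}U\Phi(\lambda h)\|_2\le\delta\sqrt p/4\qquad\text{and}\qquad\|\Phi(\lambda h)\|_*\le c_2\delta_* .
\]

(a) The signals $\lambda\mathbf e_{j_1}$ and $\lambda(\mathbf e_{j_2}+w)$ have a common admissible $q$, as in Lemma \ref{modulus}. Hence the accuracy $E$ satisfies $\sqrt2\lambda\le\lambda\|h\|_2\le2E+A\lambda\|w\|_1\le2E+\lambda$.

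(b) Choose $j_1,j_2$ with $\theta x_{j_1}\ge\lambda$ and $\theta x_{j_2}\le-\lambda$. The vector $\theta x-\lambda h$ is feasible, so
\[
\|\hat x\|_1\le\|\theta x\|_1-2\lambda+\lambda\|w\|_1\le\|\theta x\|_1-\lambda .
\]
Thus $\sum_{j\le n_0}|\theta x_j-\hat x_j|\ge\lambda$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Take $T=40k\sqrt p$. Regard $h\mapsto\Hk\bar\Phi h$ as a matrix $B$ with $p^2$ rows. Its columns have unit norm, and the inner product of the columns $P\ne P'$ is
\[
S^{-2}\sum_{t,t'}\rho^{2t}\rho^{2t'}e\big((P-P')(t+t')/p\big).
\]
If $P-P'$ is quadratic, \eqref{weil} bounds its modulus by $\sqrt p/S\le2\sqrt p/T$. Otherwise $(P-P')(t)=lst$ with $1\le|l|<s$. Then $z=e(ls/p)$ satisfies $|1-z|\ge4s/p\ge2/\sqrt p$. Summing the geometric series and using \eqref{circle}, we find that the modulus is
\[
(T|1-\rho^2z|)^{-2}\le p/(2T^2)\le2\sqrt p/T .
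\]
So $B$ has coherence at most $1/(20k)$, and $\delta_{2k}\le1/10$ by Gershgorin's theorem.

Both $x$ and $\hat x$ are feasible. Hence $\|\hat x\|_1\le\|x\|_1$, and \eqref{norm} and \eqref{hankel} give $\|B(x-\hat x)\|_2\lesssim T^{r-1/2}\delta_*\asymp\mathcal E$. Now apply Lemma \ref{rip}.

(d) The upper bound is (a) with $R=\delta\sqrt p$. For $k\ge(r+1)^2$ the lower bound follows from Lemmas \ref{modulus} and \ref{resonance}. For smaller $k$, apply Lemma \ref{modulus} to the vector $h$ obtained by expanding
\begin{equation}\label{smallk}
(\bar\Phi h)(t)=e(st/p)\big(1-e(t^2/p)\big)^{\lceil r/2\rceil}.
\end{equation}
It has $\lceil r/2\rceil+1\le2k$ non-zero entries, and \eqref{flat} applies, up to a constant factor, with $L=\sqrt p$.

(b), (c) If $k<(r+1)^2$, use Lemma \ref{dipole} with $L=p/s$ and $n_0=2$. For (b) we take $A=1$ and $x=(\lambda/c_1)(\mathbf e_1-\mathbf e_2)$ there.

If $k\ge(r+1)^2$, then (c) follows from (d). For (b), scale the vector $h$ of Lemma \ref{resonance} so that $\|\bar\Phi h\|_*\le c_2\delta_*$ and $\|h\|_2\gtrsim\mathcal E$. By Lemma \ref{slack}, for some $\theta\in[c_1,1]$ the zero vector is feasible when the signal is $\theta h$. Then $\hat x=0$, and the error is $\theta\|h\|_2\gtrsim\mathcal E$.
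\end{proof}

\begin{rk}
The assumption $k\le p^{1/4}$ enters the lower bounds only through $\kappa J^2\le1$ and $(r+1)J\le s$. They therefore also hold for $k\le\min\{s/\sqrt{p-s^2},\sqrt p/40\}$. This is a longer range when $p$ lies just above a square.
\end{rk}

\subsection{The error for a fixed support as $p$ grows}

The signal in Lemma \ref{resonance} is very special. In the first chirp experiment of \cite{AY}, on the other hand, the signals have four Gaussian entries among the first $427$ coordinates and are padded with zeros as $p$ grows. Half of the exponent is eventually lost for these signals too.

\begin{Theor}\label{average}
Fix $\delta$, $n_0$ and a set $I\subseteq\{1,\dots,n_0\}$ with $|I|\ge2$. Let $x$ have independent standard normal entries on $I$ and zeros elsewhere. Let $\Phi=\bar\Phi$, let $q$ be the greedy output, and let $\hat x$ be a measurable choice of solution of \eqref{onestage}. Then for all sufficiently large $p$,
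\[
\mathbb E\|x-\hat x\|_2\asymp\delta\,p^{-\frac12(r-\frac12)},
\]
with constants depending only on $r$ and $n_0$.
\end{Theor}

\begin{proof}
The upper bound is Theorem \ref{sharp}(a) with $k=n_0$. For the lower bound write $x=\theta\omega$, where $\theta=\|x\|_2$ is independent of the direction $\omega$. With probability at least $c(n_0)>0$, the vector $\omega$ has one entry above $1/2$ and another below $-1/2$. For such an $\omega$, apply Lemma \ref{dipole}(b) with $L=p/s$ and $A=1$. This is allowed for large $p$, since then $\lambda/c_1\le1/2$. The density of $\theta$ is bounded below on $[c_1,1]$. So with probability at least $c(r,n_0)>0$, the error is at least $\lambda/\sqrt{n_0}$.
\end{proof}

\begin{rk}
The proof needs $s\ge N_0>n_0$, which is far outside the range plotted in \cite{AY}. Theorem \ref{average} does not contradict those data. It shows that the observed slope cannot persist.
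\end{rk}

\subsection*{Implications for other choices of columns}

For $k\ge r$, no other selection of about $p^{3/2}$ chirps has a better exponent of $p$.

\begin{prop}
Let $\Psi$ consist of any $n\ge2r$ columns of $\Phi_2$, and let $k\ge r$. Then $E_k(\Psi)\gtrsim\delta(n^{1/3}/p)^{r-1/2}$.
\end{prop}

\begin{proof}
Let $L=\lfloor(n/2r)^{1/3}\rfloor$. Assign to the column $at^2+bt$ the point $(a/p,b/p)\in[0,1)^2$, and cut this square into $L^3$ boxes of size $L^{-2}\times L^{-1}$. Some box contains $2r$ of the points. If $h$ is supported on these columns, then $|(\Psi h)(t)|=|F(t/L)|$, where $F(v)=\sum_jh_je(\alpha_jv^2+\beta_jv)$ with $\alpha_j,\beta_j\in[0,1]$.

For real $h$ the value $F(0)$ is real, so $F(0)=\dots=F^{(r-1)}(0)=0$ amounts to at most $2r-1$ real linear equations. A solution with $\|h\|_2=1$ satisfies $|F(v)|\lesssim\min(1,v)^r$ for $v\ge0$. Now use \eqref{flat} and Lemma \ref{modulus}.
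\end{proof}

\section{An order threshold for the full chirp sensing matrix}\label{full}

We now keep all the columns. In this section the constants may depend on $r$, $k$ and $d$.

\begin{Theor}\label{threshold}
Fix $d\ge2$ and $k,r\ge1$.
\begin{enumerate}
\item[(a)] If $r<2k$, then $E_k(\Phi_d)\asymp\delta$.
\item[(b)] If $r=2k$, then $E_k(\Phi_d)\asymp\delta p^{-1/2}$.
\item[(c)] If $r>2k$, then $\delta p^{-(r-2k+1/2)}\lesssim E_k(\Phi_d)\lesssim\delta p^{-\beta}$, where
\[
\beta=\max\Big\{\frac{r-2k}2+\frac34,\ \ r-\frac12-k(2k-1)\Big\}.
\]
\item[(d)] For every $r$, the accuracy of any $(k,A)$-stable decoder for $\Phi_d$ is at least $c(r,A)\,\delta$. With the greedy quantizer, the error of \eqref{onestage} is at least $c(r)\,\delta$ for some $2$-sparse signal.
\end{enumerate}
\end{Theor}

\begin{rk}
The threshold and the exponents in these bounds do not depend on $d$, although $\Phi_d$ has $p^d$ columns. For $k=1$ the two bounds in (c) agree, so $E_1(\Phi_d)\asymp\delta p^{-r+3/2}$ for all $r\ge2$. For $k\ge2$ they do not agree.
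\end{rk}

\begin{rk}
The upper bounds are attained by the decoder in the proof of Lemma \ref{modulus}, which can be implemented by solving one least squares problem for each support. By (d), its advantage over the one-stage decoder necessarily comes with a loss of stability.
\end{rk}

To prove Theorem \ref{threshold} we bound $\|\Phi_dh\|_*$ from below in two ways. Call a set of columns a \emph{block} if it consists of all $P$ with given coefficients of $t^2,\dots,t^d$. Each block is a modulated Fourier basis. The first estimate says that for $K$-sparse vectors, different blocks are nearly orthogonal on the time scale $K\sqrt p$. This remains true when the columns within a block cancel almost completely, which is the situation that defeats (P1).

\begin{lem}\label{decouple}
Let $h$ be $K$-sparse and write $h=\sum_\nu h^{\nu}$, where the $h^\nu$ are supported in different blocks and have $K_\nu\ge1$ non-zero entries. If $4dK\sqrt p\le T\le p$, then
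\[
\|\Hk\Phi_dh\|_F^2\ \ge\ \frac12\sum_\nu\|\Hk\Phi_dh^\nu\|_F^2\ \ge\ \frac12\sum_\nu\Big(\frac T{2p}\Big)^{2(K_\nu-1)}\|h^\nu\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Write $(\Phi_dh^\nu)(t)=e(P_\nu(t)/p)\,g_\nu(t)$. Here $P_\nu$ has no linear term, and $g_\nu(t)=\sum_jh^\nu_jz_j^t$ for $K_\nu$ distinct $p$th roots of unity $z_j$. Put $M_\nu=\Hk g_\nu$, so that $\|M_\nu\|_F=\|\Hk\Phi_dh^\nu\|_F$.

\smallskip
\noindent\textbf{Step 1: one block.} This step uses the classical duality between decaying exponentials and Blaschke products. Let $w_j=\rho z_j$, and consider any sequence $g(t)=\sum_jc_jw_j^t$, $t\ge0$. Write $\|g\|^2=\sum_{t<p}|g(t)|^2$. Since $g(t+p)=\rho^pg(t)$, we have $\sum_{t\ge0}|g(t)|^2=(T/S)\|g\|^2$. If $\Theta(z)=\sum_t\Theta_tz^t$ has square-summable coefficients, then
\begin{equation}\label{pair}
\sum_{t\ge0}\Theta_tg(t)=\sum_jc_j\Theta(w_j).
\end{equation}

Let $b_j(z)=(z-w_j)/(1-\bar w_jz)$, and first take $\Theta=\prod_jb_j$. Then $\sum_t|\Theta_t|^2=1$, $|\Theta_0|=\rho^{K_\nu}$, and \eqref{pair} vanishes. By Cauchy--Schwarz,
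\[
|\Theta_0|^2|g(0)|^2\le(1-|\Theta_0|^2)\sum_{t\ge1}|g(t)|^2,
\qquad\text{so}\qquad
|g(0)|^2\le(1-\rho^{2K_\nu})\sum_{t\ge0}|g(t)|^2 .
\]
We have $1-\rho^{2K_\nu}\le K_\nu/T$, and the forward shifts of $g$ have the same form as $g$. Hence
\begin{equation}\label{leverage}
|g(t)|^2\le(K_\nu/S)\|g\|^2\qquad\text{for all }t\ge0 .
\end{equation}

Next take $\Theta(z)=T^{-1/2}(1-\bar w_jz)^{-1}\prod_{l\ne j}b_l(z)$. Again $\sum_t|\Theta_t|^2=1$, and \eqref{pair} yields
\[
\|g\|^2\ge S|c_j|^2\prod_{l\ne j}|b_l(w_j)|^2 .
\]
By \eqref{circle}, $|b_l(w_j)|=X/\sqrt{1+X^2}$ with $X=\rho T|z_j-z_l|\ge2\sqrt2\,T/p$. So $|b_l(w_j)|\ge T/(2p)$. Row $t'$ of $M_\nu$ is $S^{-1}\rho^{t'}$ times a sequence $g$ with $|c_j|=|h^\nu_j|$. Summing over $t'$ proves the second inequality of the lemma.

\smallskip
\noindent\textbf{Step 2: two blocks.} For $\nu\ne\mu$, take singular value decompositions
\[
M_\nu=\sum_i\alpha_i\mathbf a_i\mathbf b_i^T,\qquad M_\mu=\sum_l\alpha'_l\mathbf a'_l(\mathbf b'_l)^T,
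\]
with $\alpha_i,\alpha_l'>0$. The orthonormal families $(\mathbf a_i)$ and $(\mathbf b_i)$ lie in the span of the vectors $(w_j^t)_{t<p}$. Applying \eqref{leverage} to $g=\sum_i\overline{\mathbf a_i(t)}\,\mathbf a_i$ gives $\sum_i|\mathbf a_i(t)|^2\le K_\nu/S$. The same bound holds for $(\mathbf b_i)$, and it holds for the primed families with $K_\mu$ in place of $K_\nu$.

Let $\circ$ denote the entrywise product, and let $\Omega=\Omega_{P_\nu-P_\mu}$. Then
\begin{align*}
|\langle\Hk\Phi_dh^\nu,\Hk\Phi_dh^\mu\rangle|
&=\Big|\sum_{i,l}\alpha_i\alpha_l'\,(\mathbf a_i\circ\overline{\mathbf a_l'})^T\,\Omega\,(\mathbf b_i\circ\overline{\mathbf b_l'})\Big|\\
&\le\|\Omega\|_{op}\Big(\sum_{i,l}\alpha_i^2\|\mathbf a_i\circ\mathbf a_l'\|_2^2\Big)^{1/2}\Big(\sum_{i,l}(\alpha_l')^2\|\mathbf b_i\circ\mathbf b_l'\|_2^2\Big)^{1/2}\\
&\le\frac{d\sqrt p}S\sqrt{K_\mu K_\nu}\,\|M_\nu\|_F\|M_\mu\|_F ,
\end{align*}
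where the last line uses \eqref{weil}. Since $\sum_\nu K_\nu\le K$, the sum of these terms over all $\nu\ne\mu$ is at most
\[
\frac{dK\sqrt p}S\sum_\nu\|M_\nu\|_F^2\le\frac12\sum_\nu\|M_\nu\|_F^2 .
\]
This proves the first inequality.
\end{proof}

The second estimate uses only a bounded number of rows. Its proof combines three known devices: an ascending chain argument that produces a differential equation \cite{NY}, decimation of the samples as in \cite{BDGY}, and Wronskians as in \cite{VP}.

\begin{lem}\label{fewrows}
For all $K$ and $d$ there are an integer $T_0$ and a constant $c>0$, depending only on $K$ and $d$, such that for every prime $p>T_0$ and every $K$-sparse $h$,
\[
\max_{0\le t<T_0}|(\Phi_dh)(t)|\ge c\,p^{-K(K-1)/2}\|h\|_2 .
\]
\end{lem}

\begin{proof}
In this proof $C$ denotes constants that depend only on $K$ and $d$.

\smallskip
\noindent\textbf{Step 1: slowly varying phases.} For $\lambda=(\lambda_{jl})\in[-1,1]^{K\times d}$, let $\Lambda_j(v)=\sum_{l=1}^d\lambda_{jl}v^l$. The $i$th derivative of $e(\Lambda_j(v))$ is $Y_{ij}(\lambda,v)\,e(\Lambda_j(v))$, where $Y_{ij}$ is a polynomial. Put $Y_i=(Y_{ij})_{j\le K}\in\C[\lambda,v]^K$. This module is Noetherian. So there are $N=N(K,d)\ge\max(K,4)$ and polynomials $\pi_i$ with $Y_N=\sum_{i<N}\pi_iY_i$.

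Let $0<\epsilon\le1/N$ and $F(v)=\sum_jh_je(\Lambda_j(\epsilon v))$. Then
\[
F^{(N)}(v)=\sum_{i<N}\epsilon^{N-i}\pi_i(\lambda,\epsilon v)F^{(i)}(v).
\]
Put $M=\max_{i<N}\max_{[0,N]}|F^{(i)}|$. It follows that $|F^{(N)}|\le C\epsilon M$ on $[0,N]$. So on this interval $F$ differs from its Taylor polynomial of degree $N-1$ by at most $C\epsilon M$, and the same is true of the first $N-1$ derivatives. A polynomial of degree less than $N$ is determined by its values at $0,\dots,N-1$. By equivalence of norms,
\[
M\le C\max_{t=0,\dots,N-1}|F(t)|+C\epsilon M .
\]
We fix $\epsilon=\epsilon(K,d)$ so small that the last term can be absorbed. Then
\begin{equation}\label{sample}
M\le C\max_{t=0,\dots,N-1}|F(t)|.
\end{equation}

\noindent\textbf{Step 2: decimation.} For any real numbers $\alpha_{jl}$ ($j\le K$, $l\le d$), there is an integer $Q\ge1$ with $\operatorname{dist}(Q^l\alpha_{jl},\Z)<\epsilon^d$ for all $j,l$. This is the classical recurrence theorem for real polynomials without constant term \cite[Chapter 1]{Fur}. For fixed $Q$ the condition is open in $(\R/\Z)^{Kd}$. By compactness we can therefore take $Q\le Q_0(K,d)$. Set $T_0=NQ_0$.

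Write $(\Phi_dh)(t)=\sum_{j=1}^Kh_je(\sum_l\alpha_{jl}t^l)$, with $K$ distinct columns and $\alpha_{jl}\in p^{-1}\Z$, and choose $Q$ as above. Let $G_j(v)$ be the polynomial without constant term whose $l$th coefficient is $Q^l\alpha_{jl}$ minus the nearest integer. These coefficients lie in $p^{-1}\Z$. The $G_j$ are distinct because $Q$ is invertible modulo $p$. Also $G_j(v)=\Lambda_j(\epsilon v)$ for some $\lambda\in[-1,1]^{K\times d}$. Thus \eqref{sample} applies to $F=\sum_jh_je(G_j)$, and $F(t)=(\Phi_dh)(Qt)$ for integers $t$.

\smallskip
\noindent\textbf{Step 3: the Wronskian.} Let $y_j=\varphi_j\exp(\Gamma_j)$, where the $\varphi_j$ are non-zero rational functions and the $\Gamma_j$ are polynomials with non-constant differences. We claim that, as $v\to+\infty$,
\[
\operatorname{Wr}(y_1,\dots,y_K)=(1+o(1))\prod_jy_j\prod_{i<j}(\Gamma_j'-\Gamma_i').
\]
This follows by induction on $K$ from the identity
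\[
\operatorname{Wr}(y_1,\dots,y_K)=y_1^K\operatorname{Wr}\big((y_2/y_1)',\dots,(y_K/y_1)'\big).
\]
Indeed, $(y_j/y_1)'$ is a non-zero rational function times $\exp(\Gamma_j-\Gamma_1)$, and it equals $(1+o(1))(\Gamma_j'-\Gamma_1')\,y_j/y_1$.

Now $\operatorname{Wr}(e(G_1),\dots,e(G_K))=W\prod_je(G_j)$ for a polynomial $W$. By the claim, $W$ has the same leading coefficient as $\prod_{i<j}2\pi\ii(G_j'-G_i')$. This coefficient has modulus at least $p^{-K(K-1)/2}$. By Chebyshev's theorem, a monic polynomial reaches modulus at least $1$ on $[0,4]$. Hence $|W(v_0)|\ge p^{-K(K-1)/2}$ for some $v_0\in[0,4]$.

The Wronskian matrix at $v_0$ has entries bounded by $C$, and it maps $(h_j)_{j\le K}$ to $(F^{(i)}(v_0))_{i<K}$. Cramer's rule gives $\|h\|_2\le Cp^{K(K-1)/2}M$. Together with \eqref{sample}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Let $K=2k$. We use Lemma \ref{modulus} throughout (a)--(c).

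\smallskip
\noindent\textbf{Lower bounds.} Let $l=\min(r,K-1)$, and let $h$ be the real $(l+1)$-sparse vector obtained by expanding
\begin{equation}\label{difference}
(\Phi_dh)(t)=(1-e(t/p))^l .
\end{equation}
Then $\|h\|_2\ge1$ and $\|\Phi_dh\|_*^2\lesssim p^{-2l}\sum_{t<p}(1+t)^{2l-2r}$. If $r<K$, this is $O(p^{1-2r})$, and so $E_k\gtrsim\delta$. If $r\ge K$, the sum is bounded, and so $E_k\gtrsim\delta_*p^{K-1}=\delta p^{-(r-K+1/2)}$.

\smallskip
\noindent\textbf{Upper bounds.} Let $h\in\Sigma_K^n$ satisfy $\|f\|_*\le\delta_*$, where $f=\Phi_dh$. We must bound $\|h\|_2$. By Weil's bound, distinct columns have inner products of modulus at most $(d-1)\sqrt p$. Thus $\|f\|_*\ge p^{-r}\|f\|_2\gtrsim p^{-r+1/2}\|h\|_2$. This gives $\|h\|_2\lesssim\delta$ and proves (a). For $r\ge K$ we distinguish two cases.

\textbf{Case 1.} The support of $h$ lies in one block. Then $|f(t)|=|\sum_jh_jz_j^t|$ with $|z_j-z_i|\ge4/p$ for $i\ne j$. The coefficients of the polynomial $\prod_{i\ne j}(z-z_i)/(z_j-z_i)$ have $\ell_1$ norm at most $p^{K-1}$. Hence $|h_j|\le p^{K-1}\max_{t<K}|f(t)|$, and
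\[
\|h\|_2\lesssim\delta p^{-(r-K+1/2)} .
\]

\textbf{Case 2.} The support meets at least two blocks, so that every $K_\nu$ is at most $K-1$. Take $T=4dK\sqrt p$. Lemma \ref{decouple} and \eqref{hankel} give
\[
(T/p)^{K-2}\|h\|_2\lesssim\|\Hk f\|_F\lesssim\delta(T/p)^{r-1/2},
\qquad\text{so}\qquad
\|h\|_2\lesssim\delta p^{-\frac{r-K}2-\frac34}.
\]

For $r=K$ the bound of Case 1 is the larger one, which proves (b). For $r>K$ the bound of Case 2 is the larger one, which gives the first exponent in (c). In both cases Lemma \ref{fewrows} gives $\|h\|_2\lesssim\delta_*p^{k(2k-1)}$, which is the second exponent.

Finally, list the columns $e(jt/p)$, $j=1,2,\dots$, first. Part (d) is then Lemma \ref{dipole} with $L=p$ and $n_0=2$.
\end{proof}

The constants in Lemma \ref{fewrows} do not depend on $r$, so the order may grow with $p$. For fixed $k$ this gives root-exponential accuracy, as is known for sub-Gaussian matrices \cite{SWY}. We use the one-bit schemes of \cite{Gun,DGK}. For every $r$ they quantize real inputs bounded by $1/2$ to $\pm1$ with $\|u\|_\infty\le(C_0r)^r$, where $C_0$ is an absolute constant.

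\begin{cor}
Fix $k$ and $d\ge2$. For every large prime $p$ there are an order $r$ and a decoder with the following property. If $x\in\Sigma_k^n$ and $\|U\Phi_dx\|_\infty\le1/2$, and the real and imaginary parts of $U\Phi_dx$ are quantized by the one-bit scheme of order $r$, then the error is at most $e^{-c\sqrt p}$. Here $c>0$ depends only on $k$ and $d$.
\end{cor}

\begin{proof}
Return any $z\in\Sigma_k^n$ with $\|D^{-r}(U\Phi_dz-q)\|_2\le(C_0r)^r\sqrt{2p}$. By \cite[Proposition 6]{SWY}, $\tau_j\ge(p/(3\pi rj))^r$. Lemma \ref{fewrows} with $K=2k$ then gives
\[
\|x-z\|_2\le C(k,d)\,p^{k(2k-1)+1/2}\big(3\pi C_0T_0r^2/p\big)^r .
\]
Take the largest $r$ for which the expression in parentheses is at most $1/2$.
\end{proof}

\section{Decoders that know more about the quantizer}\label{more}

A decoder could use a bound on $\|u\|_\infty$, or even the exact greedy rule. The singular value decomposition does not fix the signs of the columns of $U$, and the upper bounds of \cite{AY}, like ours, hold for every choice of signs. For most choices, our lower bounds extend to such decoders in the following form.

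\begin{prop}
Give the columns of $U$ independent uniformly random signs. For given $p$ and $k$, each bound below holds with probability at least $1-1/p$.
\begin{enumerate}
\item[(a)] Replace the condition in Definition \ref{adm} by $\|D^{-r}(U\Phi x-q)\|_\infty\le\delta$. The lower bounds in Theorems \ref{sharp}(d) and \ref{threshold}(a)--(c) remain valid after division by $\sqrt{\log p}$.
\item[(b)] Suppose that $q$ is always the greedy output and that $k>r$. With $\Phi_d$, every decoder has worst-case error $\gtrsim\delta/\sqrt{\log p}$ on $\Sigma_k^n$. With $\bar\Phi$ and $k\le p^{1/4}$, every decoder has worst-case error $\gtrsim\delta(k/\sqrt p)^{r-1/2}/\sqrt{\log p}$.
\end{enumerate}
\end{prop}

\begin{proof}
Each bound rests on a single vector $h$, taken from Lemma \ref{resonance}, \eqref{smallk} or \eqref{difference}, and this vector does not depend on the signs. The entries of $V$ satisfy $|V_{ij}|\lesssim p^{-1/2}$. For $r\ge2$ this is the main theorem of \cite{FISW}, and for $r=1$ the singular vectors are explicit sinusoids. The $i$th entry of $D^{-r}U\Phi h$ is $\sum_j\pm V_{ij}\tau_j(\Phi h)(j-1)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/p$,
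\[
\|D^{-r}U\Phi h\|_\infty\lesssim\sqrt{\log p}\;p^{r-1/2}\|\Phi h\|_* .
\]
Scale $h$ so that $\|\Phi h\|_*=c\,\delta_*/\sqrt{\log p}$, with $c$ so small that the left side is at most $\delta/4$. Part (a) now follows as in Lemma \ref{modulus}, because the greedy state has $\|u\|_\infty\le\delta/\sqrt2$.

In (b) the vector $h$ is itself $k$-sparse. By \eqref{lattice}, the greedy scheme obtains $D^{-r}q$ from $D^{-r}y$ by rounding each real coordinate, and all the thresholds lie in $\frac\delta2\Z$. So $h$ and $h/2$ have the same output, and one of them is recovered with error at least $\|h\|_2/4$.
\end{proof}

\section{Conclusion}

For $2\le k\le p^{1/4}$, the bound of Arian and Y\i lmaz for one-stage recovery with their chirp submatrix is sharp once its logarithm is removed. The faster decay in their experiments does not continue as $p\to\infty$. For the full chirp sensing matrix and fixed $k$, decoders that rely on the Euclidean state bound benefit from noise shaping exactly when $r\ge2k$, and only if they give up stability.

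Three questions are left open. First, we have not found the exact exponent of $E_k(\Phi_d)$ for $r>2k\ge4$. The lower bound in Theorem \ref{threshold}(c) would be sharp if the exponent $K(K-1)/2$ in Lemma \ref{fewrows} could be replaced by $K-1$. Second, for $k>p^{1/4}$ our resonance example depends on $p-\lfloor\sqrt p\rfloor^2$, and we do not know whether the true error does too. Third, for decoders that use the exact greedy rule, we have shown only that there is polynomial decay when $r\ge2k$ and, for most choices of signs in $U$, none when $r<k$.

\end{document}
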